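# On the Relaxed Flow Problem in Water Distribution Networks: Worst-Case Gap and Hardness

Claude

*Autonomous unpublished manuscript*

**Abstract**—The water flow equations can be relaxed to mixed-integer convex constraints, with the sum of pressure drops minimized to promote exactness. Guarantees for this relaxation have so far required non-overlapping cycles. This work asks how wrong it can be on other networks, and shows that the answer is governed by the size $\beta$ of the largest bond, that is, the largest minimal edge cut. The physical solution costs at most $\beta/2$ times the relaxed optimum, plus an explicit pump term. The factor is sharp even with identical pipes, one supplier, and one consumer. For networks without pumps, a combinatorial formula gives the exact worst-case gap of every graph, independently of the friction exponent. On a simple graph with overlapping cycles the gap is at least $3/2$, and no continuous penalty of the pressures alone is always exact. Finally, it is NP-hard to tell whether the relaxation is nearly tight or nearly as loose as the bound permits, and $\beta/2$ is also its threshold of approximability.

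## I. Introduction

Planning and operating a water distribution system (WDS) requires optimizing over the water flow (WF) equations, which couple mass conservation with a nonlinear pressure drop law. A common approach introduces a binary variable for each flow direction and lets the drop along a pipe exceed the value dictated by friction [1], [5], [6]. The resulting model suits mixed-integer solvers, but its solutions need not be physical.

To steer the solver towards the physical solution, Singh and Kekatos minimize the sum of absolute pressure drops across pipes minus the pump gains [1]. Similar penalties appear in gas flow solvers [2], [3] and in pump scheduling [4]. The guarantees of [1]–[3] require that no edge lies on two cycles. Beyond that class, the evidence is mixed. Reference [1] reports small violations on most benchmark instances with overlapping cycles, but also gives a four-node failure, which it associates with widely different pipe coefficients. It is then natural to ask: *Given the layout of a network, how far below the cost of the physical solution can the relaxed optimum fall?*

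This work answers the question in terms of the largest bond size $\beta$. The contribution has four parts:

*i)* The physical cost is at most $\beta/2$ times the relaxed cost, plus a pump term (Theorem 1). A sharp counterpart covers multiple fixed-pressure nodes (Proposition 1).

*ii)* Without pumps, the worst-case ratio is determined for every graph (Theorem 2). It equals $\beta/2$ whenever a largest bond shares an edge with a two-edge bond.

*iii)* On every simple graph with overlapping cycles, the worst-case ratio is at least $3/2$, and no continuous penalty of the pressures alone restores exactness (Theorem 3).

*iv)* Approximating the relaxed optimum within $(1-\epsilon)\beta/2$ is NP-hard (Theorem 4). The physical solution is thus an asymptotically optimal approximation to its own relaxation.

Section III develops the main tool, which expresses the physical pressures as an average over spanning trees. Section VII relates the results to earlier work.

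Vectors and matrices are set in boldface, and sets in calligraphic letters. The indicator vector of a set $\mathcal U$ is $\mathbf 1_{\mathcal U}$, and $\mathbf e_n$ is the $n$-th unit vector.

## II. Network Model and Its Relaxation

Let $\mathcal G=(\mathcal N,\mathcal P)$ be a connected graph with $N\ge2$ nodes and $P$ edges. Parallel edges are allowed unless the graph is called simple. Its edge-node incidence matrix $\mathbf A$ has rows $\mathbf a_p^\top$, so the pressure drop along $p=(m,n)$ is $\mathbf a_p^\top\mathbf h=h_m-h_n$. The edges are divided into pumps $\mathcal P_a$ and pipes $\bar{\mathcal P}_a$. Pipes may be oriented arbitrarily.

An edge carrying flow $f$ incurs the drop

$$\phi_p(f):=\begin{cases}c_p\,\mathrm{sign}(f)|f|^\rho,&p\in\bar{\mathcal P}_a\\-g_p(f),&p\in\mathcal P_a\end{cases}$$

where $c_p>0$ and $\rho>0$. The Darcy-Weisbach and Hazen-Williams laws have $\rho=2$ and $\rho=1.852$. As in [1], the gain $g_p$ is nonnegative and strictly decreasing over the operating range $[\underline f_p,\bar f_p]$ of the pump.

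Pressures are prescribed on a node set $\mathcal N_r$, and injections elsewhere. Except in Lemma 2 and Section IV-C, the set $\mathcal N_r$ is a single reference node $r$. Flows must satisfy

$$[\mathbf A^\top\mathbf f]_n=d_n\quad\forall n\notin\mathcal N_r,\qquad \underline f_p\le f_p\le\bar f_p\quad\forall p\in\mathcal P_a.\tag{1}$$

The *WF solution* $(\mathbf f^\star,\mathbf h^\star)$ also satisfies $\mathbf a_p^\top\mathbf h^\star=\phi_p(f_p^\star)$ for all $p$. We assume that it exists, in which case it is unique [1]. Without pumps it always exists, and for a single reference node $\mathbf f^\star$ is the minimizer of $\sum_pc_p|f_p|^{\rho+1}$ subject to (1); see [7].

The relaxed laws are

$$\begin{aligned}&f_p\,\mathbf a_p^\top\mathbf h\ge0\ \text{ and }\ |\mathbf a_p^\top\mathbf h|\ge|\phi_p(f_p)|,&&p\in\bar{\mathcal P}_a\\&\mathbf a_p^\top\mathbf h\ge\phi_p(f_p),&&p\in\mathcal P_a.\end{aligned}\tag{2}$$

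In particular, a pipe with zero flow admits any pressure drop. The relaxed problem is

$$\min_{\mathbf f,\mathbf h}\ \ s(\mathbf h):=\sum_{p\in\bar{\mathcal P}_a}|\mathbf a_p^\top\mathbf h|+\sum_{p\in\mathcal P_a}\mathbf a_p^\top\mathbf h\qquad\text{s.to (1), (2)}\tag{R}$$

with the prescribed pressures held fixed. For $\rho=2$, this is problem (W2) of [1], with the big-$M$ constant large enough to be inactive and the pump ranges made explicit. Let $s_R$ be its optimal value and $s^\star:=s(\mathbf h^\star)$, so that $s_R\le s^\star$. We call (R) *exact* if the WF solution is its only minimizer.

**Definition 1.** If $\mathcal U$ and $\mathcal N\setminus\mathcal U$ are nonempty and induce connected subgraphs, the edges between them form a *bond*, and $\mathbf b=\mathbf A\mathbf 1_{\mathcal U}$ is a *bond vector*. The largest number of edges in a bond is denoted by $\beta$. For trees we set $\beta:=2$.

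A bond vector has entries in $\{0,\pm1\}$, and $\|\mathbf b\|_1$ is the size of the bond. For an edge $p$ of a spanning tree $\mathcal T$, let $\mathbf b_p^{\mathcal T}$ be the bond vector of the component of $\mathcal T-p$ containing the tail of $p$. It equals one on $p$ and zero on the other tree edges. The following standard facts will be needed.

**Lemma 1.**

*a)* Any two disjoint connected node sets can be enlarged to the two sides of a bond.

*b)* A bond vector with $b_p=1$ equals $\mathbf b_p^{\mathcal T}$ for some spanning tree $\mathcal T$.

*c)* For every $\mathbf h$, there are bond vectors $\mathbf b^j$ and scalars $\mu_j\ge0$ with $\mathbf A\mathbf h=\sum_j\mu_j\mathbf b^j$ and $\|\mathbf A\mathbf h\|_1=\sum_j\mu_j\|\mathbf b^j\|_1$.

*d)* We have $\beta=2$ if and only if no edge lies on two cycles.

*Proof:* For *a)*, repeatedly add an unassigned node to a set adjacent to it. For *b)*, join spanning trees of the two sides by $p$.

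For *c)*, the identity $\mathbf A\mathbf h=\int\mathbf A\mathbf 1_{\{n:h_n>t\}}\,dt$ involves no cancellation on any edge. It therefore suffices to partition the edges leaving a set $\mathcal U$ into bonds directed out of $\mathcal U$. Take a component $\mathcal U'$ of $\mathcal U$ and a component $\mathcal V$ of $\mathcal N\setminus\mathcal U'$. The complement of $\mathcal V$ is connected, so the edges from $\mathcal U'$ to $\mathcal V$ form a bond. These bonds give the partition.

For *d)*, a graph with overlapping cycles contains a *theta*, that is, two nodes joined by three internally disjoint paths. Deleting one edge from each path and applying *a)* gives a bond containing these three edges. Conversely, three edges of a bond, together with paths within its sides, give two cycles sharing an edge. ∎

## III. Relating Relaxed and Physical Pressures

Given a feasible point $(\mathbf f,\mathbf h)$ of (R), define

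$$z_p:=\phi_p(f_p),\qquad\sigma_p:=\mathbf a_p^\top\mathbf h-z_p.$$

For a pipe, $|\sigma_p|$ is the inexactness monitored in the tests of [1]. Let $\mathcal G_r$ be the graph obtained by merging all fixed-pressure nodes, so that $\mathcal G_r=\mathcal G$ if there is only one. For each spanning tree $\mathcal T$ of $\mathcal G_r$, let $\mathbf h^{\mathcal T}$ be the unique pressure vector that takes the prescribed values on $\mathcal N_r$ and has drop $z_p$ on every $p\in\mathcal T$.

**Lemma 2.** For every feasible point of (R), the vector $\mathbf h^\star$ is a convex combination of the vectors $\mathbf h^{\mathcal T}$.

*Proof:* Since $\phi_p$ is strictly increasing, there is a $w_p>0$ such that $f_p^\star-f_p=w_p(\mathbf a_p^\top\mathbf h^\star-z_p)$. Let $\mathbf W$ be the diagonal matrix of these weights. Obtain $\mathbf B$ from $\mathbf A$, and $\mathbf v$ from $\mathbf h^\star-\mathbf h$, by deleting the columns and entries indexed by $\mathcal N_r$. Then $\mathbf A\mathbf h^\star-\mathbf z=\mathbf B\mathbf v+\boldsymbol\sigma$. Both flows satisfy (1), so $\mathbf B^\top(\mathbf f^\star-\mathbf f)=\mathbf 0$ and

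$$\mathbf B^\top\mathbf W\mathbf B\,\mathbf v=-\mathbf B^\top\mathbf W\boldsymbol\sigma.$$

A square submatrix $\mathbf B_{\mathcal T}$ formed by rows of $\mathbf B$ has determinant $\pm1$ if $\mathcal T$ is a spanning tree of $\mathcal G_r$, and zero otherwise. Put $w_{\mathcal T}:=\prod_{p\in\mathcal T}w_p$, and let $\mathbf B^{(n)}$ be $\mathbf B$ with column $n$ replaced by $-\boldsymbol\sigma$. Cramer's rule and the Cauchy-Binet formula give

$$v_n=\frac{\det(\mathbf B^\top\mathbf W\mathbf B^{(n)})}{\det(\mathbf B^\top\mathbf W\mathbf B)}=\frac{\sum_{\mathcal T}w_{\mathcal T}\det\mathbf B_{\mathcal T}\det\mathbf B^{(n)}_{\mathcal T}}{\sum_{\mathcal T}w_{\mathcal T}}=\frac{\sum_{\mathcal T}w_{\mathcal T}\,[-\mathbf B_{\mathcal T}^{-1}\boldsymbol\sigma_{\mathcal T}]_n}{\sum_{\mathcal T}w_{\mathcal T}}.$$

The last bracket equals $h_n^{\mathcal T}-h_n$, which proves the claim. ∎

The next lemma is a converse. Each individual tree can be singled out by the choice of pipe coefficients.

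**Lemma 3.** Let $\mathcal G$ have no pumps, and let $\mathbf z$ be supported on a spanning tree $\mathcal T$. There is a sequence of instances on $\mathcal G$ such that:

*a)* $\mathbf A\mathbf h^\star\to\sum_{p\in\mathcal T}z_p\mathbf b_p^{\mathcal T}$; and

*b)* in each instance, every pressure vector with $\mathbf a_p^\top\mathbf h=z_p$ on the support of $\mathbf z$ is feasible for (R).

*Proof:* Set $f_p:=\mathrm{sign}(z_p)|z_p|^{1/\rho}$ and $\mathbf d:=\mathbf A^\top\mathbf f$. Take $c_p=1$ on $\mathcal T$ and $c_p=L$ off $\mathcal T$. The flow $\mathbf f$ verifies *b)*.

The minimizing property of $\mathbf f^\star$ gives $L|f_q^\star|^{\rho+1}\le\sum_p|f_p|^{\rho+1}$ for all $q\notin\mathcal T$, so these flows vanish as $L\to\infty$. By mass conservation, the tree flows tend to $f_p$, and so the tree drops tend to $z_p$. The tree drops determine all others linearly, which yields *a)*. ∎

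## IV. Gap of the Relaxation

### A. An Upper Bound for All Networks

Let $\Gamma(\mathbf f):=\sum_{p\in\mathcal P_a}g_p(f_p)$ be the total pump gain at flow $\mathbf f$.

**Theorem 1.** Every feasible point $(\mathbf f,\mathbf h)$ of (R) satisfies

$$s^\star\le\frac\beta2\,s(\mathbf h)+(\beta-2)\,\Gamma(\mathbf f).\tag{3}$$

In particular, $s_R\le s^\star\le\frac\beta2s_R$ in a WDS without pumps.

*Proof:* Put $Q:=\sum_{p\in\bar{\mathcal P}_a}|z_p|$, $E:=\|\boldsymbol\sigma\|_1$, and $\Gamma:=\Gamma(\mathbf f)$. By (2), a pipe contributes $|z_p|+|\sigma_p|$ to $s(\mathbf h)$, and a pump contributes $-g_p(f_p)+|\sigma_p|$. Therefore

$$s(\mathbf h)=Q+E-\Gamma.\tag{4}$$

For any spanning tree $\mathcal T$, it holds that

$$\mathbf A\mathbf h^{\mathcal T}=\sum_{p\in\mathcal T}z_p\mathbf b_p^{\mathcal T}=\mathbf A\mathbf h-\sum_{p\in\mathcal T}\sigma_p\mathbf b_p^{\mathcal T}\tag{5}$$

because all three vectors lie in the range of $\mathbf A$ and agree on $\mathcal T$. Each $\mathbf b_p^{\mathcal T}$ has at most $\beta-1$ nonzero entries off the tree. We bound $s(\mathbf h^{\mathcal T})$ once through each expression.

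In the first expression, tree edge $p$ has its own cost and adds at most $(\beta-1)|z_p|$ to the cost of the non-tree edges. The total is at most $\beta|z_p|$ for a pipe and $(\beta-2)g_p(f_p)$ for a pump. Hence

$$s(\mathbf h^{\mathcal T})\le\beta Q+(\beta-2)\Gamma.\tag{6}$$

In the second expression, subtracting $\sigma_p\mathbf b_p^{\mathcal T}$ lowers the cost of edge $p$ by exactly $|\sigma_p|$. It raises the cost of the non-tree edges by at most $(\beta-1)|\sigma_p|$. Hence

$$s(\mathbf h^{\mathcal T})\le s(\mathbf h)+(\beta-2)E.\tag{7}$$

Multiply (6) by $\beta-2$ and (7) by $\beta$, add them, and use (4) to get

$$\begin{aligned}2(\beta-1)s(\mathbf h^{\mathcal T})&\le\beta(\beta-2)(Q+E)+(\beta-2)^2\Gamma+\beta s(\mathbf h)\\&=\beta(\beta-1)s(\mathbf h)+2(\beta-1)(\beta-2)\Gamma.\end{aligned}$$

Thus every $s(\mathbf h^{\mathcal T})$ is at most the right-hand side of (3). Lemma 2 and the convexity of $s$ complete the proof. ∎

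Each side of a bond contains a spanning tree. A network with $\ell\ge1$ independent loops therefore has $\beta\le P-N+2=\ell+1$, and the factor in (3) is at most $(\ell+1)/2$.

### B. The Exact Gap of a Graph

For a network without pumps, define the *gap* $\gamma(\mathcal G)$ as the supremum of $s^\star/s_R$ over all positive pipe coefficients and all nonzero injections.

**Theorem 2.** For every graph $\mathcal G$ and every exponent $\rho>0$,

$$\gamma(\mathcal G)=\max_{\mathbf b,\,\mathcal T,\,\mathcal F}\ \frac{\big\|\sum_{p\in\mathcal F}b_p\,\mathbf b_p^{\mathcal T}\big\|_1}{\|\mathbf b\|_1}\tag{8}$$

where $\mathbf b$ ranges over bond vectors, $\mathcal T$ over spanning trees, and $\mathcal F$ over subsets of $\mathcal T$.

*Proof:* Denote the maximum by $\hat\gamma$. For a maximizing triplet, apply Lemma 3 with $z_p=b_p$ on $\mathcal F$ and zero elsewhere. The pressures with $\mathbf A\mathbf h=\mathbf b$ are feasible, so $s_R\le\|\mathbf b\|_1$, while $s^\star$ tends to the numerator of (8). Hence $\gamma\ge\hat\gamma$.

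Conversely, take a feasible point of any instance. By (2), we can write $z_p=\theta_p\mathbf a_p^\top\mathbf h$ with $\theta_p\in[0,1]$. Decomposing $\mathbf A\mathbf h$ as in Lemma 1c) gives

$$s(\mathbf h^{\mathcal T})=\Big\|\sum_{p\in\mathcal T}z_p\mathbf b_p^{\mathcal T}\Big\|_1\le\sum_j\mu_j\Big\|\sum_{p\in\mathcal T}\theta_pb_p^j\,\mathbf b_p^{\mathcal T}\Big\|_1.$$

Each norm on the right is convex in $\boldsymbol\theta$, so its maximum over the unit cube occurs at a binary vector and is at most $\hat\gamma\|\mathbf b^j\|_1$. It follows that $s(\mathbf h^{\mathcal T})\le\hat\gamma s(\mathbf h)$ for all $\mathcal T$. Lemma 2 then gives $s^\star\le\hat\gamma s(\mathbf h)$. ∎

The gap is thus a rational number, and it is the same under the Darcy-Weisbach and Hazen-Williams laws. Taking $\mathcal F$ to be a single edge and using Lemma 1b) shows that

$$\gamma(\mathcal G)\ge\frac{\|\mathbf b'\|_1}{\|\mathbf b\|_1}\quad\text{whenever bonds }\mathbf b\text{ and }\mathbf b'\text{ share an edge.}\tag{9}$$

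**Corollary 1.** If a largest bond shares an edge with a two-edge bond, then $\gamma(\mathcal G)=\beta/2$. For every $\beta\ge2$, the ratio $\beta/2$ is approached by networks with identical pipes, one supplier, and one consumer.

*Proof:* The first claim follows from (9) and Theorem 1. Its hypothesis holds, for instance, for two nodes joined by $\beta$ paths of length two. The instances behind (9) come from Lemma 3 with $\mathbf z=\pm\mathbf e_p$, so only the two ends of the shared edge $p$ have nonzero injections.

Now take $L$ to be an integer, and replace each pipe of coefficient $L$ by $L$ unit pipes in series. This changes neither $\beta$ nor $s^\star$. The relaxed point of cost two extends to the new nodes by linear interpolation, at the same cost. ∎

Uniform pipe coefficients therefore do not protect the relaxation, since long chains reproduce any disparity. In these instances the solution is wrong as well as its cost. Indeed, every minimizer satisfies $\|\mathbf A\mathbf h^\star-\mathbf A\mathbf h\|_1\ge s^\star-s_R$, and this bound approaches a fraction $1-2/\beta$ of $\|\mathbf A\mathbf h^\star\|_1$.

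For example, the four-node, five-pipe graph of [1] has $\beta=3$ and gap exactly $3/2$. In a $k\times k$ street grid, let $\mathcal U$ consist of the top row and of the odd columns without their bottom nodes. Both $\mathcal U$ and its complement induce trees, so this bond has the maximum possible size $P-N+2$. It contains an edge at a corner of degree two. The gap of the grid is hence $\big((k-1)^2+1\big)/2$.

### C. Extension to Multiple Fixed-Pressure Nodes

The solvers of [1] do not cover several fixed-pressure nodes. In that setting, the relevant quantity is the largest bond size $\beta_r$ of the merged graph $\mathcal G_r$, again taken to be at least two.

**Proposition 1.** For any set $\mathcal N_r$, every feasible point of (R) satisfies

$$s^\star\le(\beta_r-1)\,s(\mathbf h)+(\beta_r-2)\,\Gamma(\mathbf f).$$

The factor $\beta_r-1$ cannot be reduced, even without pumps.

*Proof:* The vector $\mathbf h^{\mathcal T}-\mathbf h$ vanishes on $\mathcal N_r$, so it is a pressure vector on $\mathcal G_r$. The outer equality of (5) thus holds with the bonds of $\mathcal G_r$, and (7) holds with $\beta_r$ in place of $\beta$. Equation (4) gives $E\le s(\mathbf h)+\Gamma$, and Lemma 2 yields the bound.

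For sharpness, connect a reservoir at pressure one to a junction through $k-1$ parallel unit pipes. Connect the junction to a reservoir at pressure zero through a pipe of coefficient $c$. Then $\beta_r=k$, and $s^\star\to k-1$ as $c\to0$. Zero flows, with the junction at pressure one, are feasible for (R) at cost one. ∎

In particular, $s_R=s^\star$ whenever the merged graph has no overlapping cycles.

## V. Networks with Overlapping Cycles

The example in [1] shows that the relaxation fails on one graph with overlapping cycles. The next result shows that it fails on every simple such graph, and that changing the penalty does not help.

**Theorem 3.** Let $\mathcal G$ be simple and have no pumps. If its cycles do not overlap, then (R) is always exact. Otherwise:

*a)* $\gamma(\mathcal G)\ge3/2$.

*b)* For every continuous $\pi:\mathbb R^P\to\mathbb R$, there is an instance on $\mathcal G$ with a feasible point such that $\mathbf h\ne\mathbf h^\star$ and $\pi(\mathbf A\mathbf h)\le\pi(\mathbf A\mathbf h^\star)$.

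*Proof:* The first claim is due to [1], [2], and we recall the argument. Edges on no cycle have $f_p=f_p^\star$. The edges of a cycle can be oriented along it so that $f_p=f_p^\star+\alpha$ with $\alpha\ge0$. The cost of the cycle is twice the sum of its positive drops. If $\alpha>0$, the drop exceeds its WF value on every edge with $f_p^\star\ge0$, and there is at least one such edge. If $\alpha=0$, no absolute drop is below its WF value. A minimizer therefore has $\mathbf f=\mathbf f^\star$, and then $\mathbf h=\mathbf h^\star$.

Both remaining claims use the following configuration. Call $(p,q,\mathbf b)$ a *zigzag* if $p$ and $q$ are the distinct first and last edges of a path, oriented along it, and $\mathbf b$ is a bond vector with $b_p=b_q=1$. Extend the path to a spanning tree $\mathcal T$. The node sets defining $\mathbf b_p^{\mathcal T}$ and $\mathbf b_q^{\mathcal T}$ are nested, so these vectors never have opposite signs on an edge. Taking $\mathcal F=\{p,q\}$ in (8) gives

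$$\gamma(\mathcal G)\ge\frac{\|\mathbf b_p^{\mathcal T}\|_1+\|\mathbf b_q^{\mathcal T}\|_1}{\|\mathbf b\|_1}.\tag{10}$$

*Claim a).* The graph has a block (a maximal 2-connected subgraph) $\mathcal B$ that contains a theta. The bonds of $\mathcal G$ meeting $\mathcal B$ are exactly the bonds of $\mathcal B$. Every edge of $\mathcal B$ lies on a theta, obtained by adding an ear to a cycle through that edge. Every edge of $\mathcal B$ thus lies in a bond of size at least three. If $\mathcal B$ has a two-edge bond, the claim follows from (9).

Assume then that all bonds of $\mathcal B$ have at least three edges. Let $m$ be a node of minimum degree $k\ge3$ in $\mathcal B$. It has a neighbor $n$ such that $\mathcal B-m-n$ is connected. Indeed, any neighbor will do if $\mathcal B-m$ has no cut node. Otherwise, 2-connectivity forces $m$ to be adjacent to a non-cut node in an end block of $\mathcal B-m$.

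Let $k'\ge k$ be the degree of $n$ in $\mathcal B$. The bonds around $\{m\}$ and $\{m,n\}$ share an edge, and their sizes are $k$ and $k+k'-2$. Inequality (9) proves the claim unless $k=k'=3$.

In that last case, start at $m$ and step to a neighbor other than $n$. Follow a path in $\mathcal B-m-n$ until it first meets a neighbor of $n$. Then step to $n$, and on to its remaining neighbor. The first and last edges of this path both leave $\{m,n\}$, so they form a zigzag with a bond of size four. Inequality (10) gives $\gamma\ge(3+3)/4$.

*Claim b).* Take a theta with end nodes $m$ and $n$. Since $\mathcal G$ is simple, two of its paths have interior nodes. Let $m'$ be the neighbor of $m$ on the first of these, and $n'$ the neighbor of $n$ on the second. The edge $p=(m',m)$, the third path, and the edge $q=(n,n')$ form a path. Applying Lemma 1a) to the first path without $m$ and the second path without $n$ gives a bond vector with $b_p=b_q=1$. Thus $(p,q,\mathbf b)$ is a zigzag.

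Suppose that, in all instances, $\pi(\mathbf A\mathbf h^\star)<\pi(\mathbf A\mathbf h)$ for every feasible $\mathbf h\ne\mathbf h^\star$. We will show that

$$\pi(\mathbf b_p^{\mathcal T}+\mathbf b_q^{\mathcal T})\le\pi(\mathbf b)\le\pi(\mathbf b_p^{\mathcal T})<\pi(\mathbf b_p^{\mathcal T}+\mathbf b_q^{\mathcal T})$$

which is a contradiction.

The first inequality follows from continuity and Lemma 3 with tree $\mathcal T$ and $\mathbf z=\mathbf e_p+\mathbf e_q$. The second follows in the same way with $\mathbf z=\mathbf e_p$ and a tree $\mathcal T'$ for which $\mathbf b=\mathbf b_p^{\mathcal T'}$.

For the third, take unit coefficients and $\mathbf d=\mathbf A^\top\mathbf b_p^{\mathcal T}$. The WF solution has $\mathbf f^\star=\mathbf A\mathbf h^\star=\mathbf b_p^{\mathcal T}$. The same flows are feasible for (R) together with the drops $\mathbf b_p^{\mathcal T}+\mathbf b_q^{\mathcal T}$, because the two summands never have opposite signs. ∎

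The constant $3/2$ is attained by the four-node graph of Section IV-B. The penalty in *b)* may be tailored to the graph in any way, but it may not depend on the coefficients or the injections. This restriction is needed, since exact formulations using these data are known [7], [8].

## VI. Complexity of the Relaxation

Let $\bar\Gamma:=\sum_{p\in\mathcal P_a}g_p(\underline f_p)$. Adding the constant $2\bar\Gamma$ makes the cost of (R) nonnegative, and Theorem 1 gives

$$s^\star+2\bar\Gamma\le\frac\beta2\,(s_R+2\bar\Gamma).$$

The WF solution, which can be found by convex minimization [7], is therefore a $\beta/2$-approximation for the shifted problem. The next theorem, proved in the appendix, shows that the constant $1/2$ cannot be lowered in polynomial time unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.** Let $\rho=2$ and fix $\epsilon\in(0,1)$.

*a)* For networks with one pump and feasible WF equations, it is NP-hard to distinguish

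$$s^\star\le(1+\epsilon)\,s_R\qquad\text{from}\qquad s^\star\ge(1-\epsilon)\,\frac\beta2\,s_R.$$

It is also NP-hard to approximate $s_R$ within a factor $(1-\epsilon)\beta/2$. Both claims hold for instances with $0<\bar\Gamma\le\epsilon s_R$.

*b)* For networks without pumps, it is NP-hard to approximate $s_R$ within a factor $P^{1-\epsilon}$, and hence within $\beta^{1-\epsilon}$.

The condition on $\bar\Gamma$ makes the shift negligible, so *a)* applies to the shifted problem too. In both parts, $\beta$ grows with the instance.

## VII. Comparison to Prior Work

The closest results are the exactness theorems of [1]–[3], which by Lemma 1d) concern the case $\beta=2$. We know of no earlier bound on the gap of (R) for networks with overlapping cycles.

For $\beta=2$, Theorem 1 gives $s_R=s^\star$ with any number of pumps. The stronger statement of [1, Th. 2], that every minimizer is physical, needs a proviso when water circulates. Consider a triangle with zero injections, $\rho=2$, two unit pipes, and a pump with $g(f)=3-f^2$ on $[\frac12,\frac32]$. The WF solution circulates one unit and has cost zero. Circulating half a unit with the same pressures is also feasible and optimal for (R), but it is not physical. The gas counterpart [3] excludes circulation by assumption.

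The determinant identity in Lemma 2 is classical. It goes back to Kirchhoff's tree formula, and appears for general weighted least squares in [9]. What is added here is its application to (R), the balancing of (6) against (7), and the matching constructions. Bonds have been studied algorithmically in [13], where computing $\beta$ is shown to be NP-hard even on planar bipartite graphs.

Without pumps, the feasible points of (R) are the states reachable by throttling or closing pipes. Theorem 1 thus bounds a form of Braess's paradox: throttling can lower the sum of head losses, but by at most a factor $\beta/2$. In contrast, Calvert and Keady show that under a common power law, throttling cannot lower the dissipated power [10].

Theorem 4 parallels Roughgarden's result for selfish routing, where keeping all edges is an optimal approximation algorithm for network design [11]. That result concerns a different model and objective, and its ratio is set by the number of nodes. Other problems on potential-based flows with switches are shown to be NP-hard in [12].

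## VIII. Conclusions

The largest bond of a water network controls both the accuracy and the difficulty of the penalized WF relaxation. Half its size is the sharp bound on the gap and the threshold of approximability. For simple networks without pumps, the known condition of non-overlapping cycles is also necessary for guaranteed exactness, under any continuous penalty of the pressures alone. These are worst-case statements, and they do not conflict with the favorable benchmark results of [1]. For networks without pumps, the exact approximability between $\beta^{1-\epsilon}$ and $\beta/2$ remains open.

## Appendix

Both parts of Theorem 4 are reductions from Set Cover [14]. An instance has $N_e$ elements, $N_s$ sets whose union contains all elements, and an integer $1\le k<N_s$. It is a *yes-instance* if some $k$ sets cover all elements, and a *no-instance* otherwise.

Build a pipe network $\mathcal H$ with terminals $u$ and $v$, one node per set, and one node per element. Join each set node to $u$, to $v$, and to its elements. Define the balanced injections $\mathbf d^{\mathcal H}$ as follows.

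| Node | $u$ | each set | each element | $v$ |
|---|---|---|---|---|
| Injection | $N_e(k+1)-k$ | $1$ | $-(k+1)$ | $-(N_s-k)$ |

We say that $\mathcal H$ has *throughput* $x$ if its flows meet the injections $\mathbf d^{\mathcal H}+x(\mathbf e_u-\mathbf e_v)$. Let $P_H$ be its number of pipes, and $K:=N_s+N_e(k+1)$. For a parameter $\tau>0$, give every pipe the coefficient $\tau/(P_HK^2)$.

**Lemma 4.**

*a)* For a no-instance and $x>-1$, every state of $\mathcal H$ satisfying (2) has $h_u\ge h_v$.

*b)* For a yes-instance, $x=0$, and any $\Delta\ge0$, some state satisfying (2) has $h_v-h_u=\Delta$ and cost at most $P_H(\Delta+\tau)$.

*c)* For $x\in[0,1]$, any two WF pressures in $\mathcal H$ differ by at most $\tau$.

*Proof:* For *a)*, let $\mathcal X$ be the set of nodes reachable from $u$ by following nonzero flows. Pressure falls along such flows, so it suffices to show $v\in\mathcal X$. Suppose not.

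If some element is outside $\mathcal X$, the total injection in $\mathcal X$ is at least

$$N_e(k+1)-k+x-(N_e-1)(k+1)=1+x.$$

Otherwise, the set nodes in $\mathcal X$ cover all elements, so there are at least $k+1$ of them. The total injection is again at least $1+x$. In both cases it is positive, although no flow leaves $\mathcal X$. This is a contradiction.

For $x\in[0,1]$, the total supply is at most $K$. An acyclic flow then carries at most $K$ on each pipe, so its frictional drops sum to at most $\tau$. WF flows in pipes are acyclic, which proves *c)*.

For *b)*, let $\mathcal X$ consist of $u$, the $k$ sets of a cover, and all elements. Both $\mathcal X$ and its complement are connected and have zero total injection. Route the flow on a spanning tree of each side, with exact drops and with zero flow on all other pipes. The pressures on the two sides can be shifted independently to make $h_v-h_u=\Delta$. Any two pressures then differ by at most $\Delta+\tau$. ∎

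*Proof of Theorem 4a):* Fix a rational $\kappa\in(0,0.1]$. All constants hidden in $O(\kappa)$ are absolute. Set

$$\delta:=\frac{\kappa}{2P_H+2},\quad\tau:=\kappa^2\delta,\quad D:=\frac3\kappa,\quad\Lambda:=\frac{(1+2\kappa)^3}{(1-\kappa)^2},\quad J:=\Big\lceil\frac{P_H+4}{\kappa}\Big\rceil.$$

Note that $\Lambda=1+O(\kappa)$ and $\Lambda<3$.

Lower the injection at $u$ by one, and raise that at $v$ by one. Add a reference node $r$ supplying $D$ at pressure zero, a node $t$ consuming $D$, and a junction $o$. Connect them as in the table. By mass conservation, the listed flows depend on two scalars $w$ and $f$, and $\mathcal H$ has throughput $f-1$.

| Edges | Coefficient or gain | Flow |
|---|---|---|
| pipe $(r,t)$ | $\Lambda/D^2$ | $D-w$ |
| $J$ parallel pipes $(r,o)$ | $J^2$ each | $w$ in total |
| pump $(o,u)$ | $g(f)=\tau(4-f^2)/3$ on $[1,2]$ | $f$ |
| pipe $(v,o)$ | $\delta$ | $f-w$ |
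| pipe $(v,t)$ | $\delta$ | $w$ |

The construction has polynomial size, and $\bar\Gamma=\tau$. The parallel pipes lie in a common bond, so $J\le\beta\le P\le(1+\kappa)J$.

*The WF solution.* Let $\psi(f)$ be the value of $h_u-h_v$ in the WF solution of $\mathcal H$ at throughput $f-1$. It is continuous, since the minimizer of the strictly convex energy depends continuously on the injections. By Lemma 4c), $|\psi|\le\tau$ on $[1,2]$. With $w$ split equally among the parallel pipes, the loop through the pump requires

$$\delta(f-w)|f-w|=g(f)-\psi(f).$$

This defines $w$ as a continuous function of $f\in[1,2]$, with $|w-f|\le2\kappa$. The only remaining equation is

$$\Lambda(1-w/D)^2=(1+\delta)w^2+\psi(f)-g(f).\tag{11}$$

Since $0<w/D\le\kappa$, the left-hand side lies in $[(1+2\kappa)^3,\Lambda]$. At $f=1$, the right-hand side is at most $(1+\delta)(1+2\kappa)^2+\tau\le(1+2\kappa)^3$. At $f=2$, it is at least $1.8^2-\tau>\Lambda$. Hence (11) has a root in $[1,2]$, and the WF equations are feasible.

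At this root, each parallel pipe has drop $w^2\in[(1-2\kappa)^2,\Lambda+2\tau]$. Each of the other $P_H+4\le\kappa J$ edges has absolute drop at most three. For both kinds of instance, it follows that

$$s^\star=(1+O(\kappa))\,J.\tag{12}$$

*No-instances.* At any feasible point of (R), Lemma 4a) and the pump constraint give $h_v\le h_u\le h_o+\tau$. If $f>w$, the constraint on pipe $(v,o)$ then forces $\delta(f-w)^2\le\tau$. In all cases, $w\ge f-\kappa\ge1-\kappa$. Some parallel pipe thus carries at least $(1-\kappa)/J$, so $h_r-h_o\ge(1-\kappa)^2$ and

$$s_R\ge J(1-\kappa)^2-\tau.\tag{13}$$

*Yes-instances.* Take $f=1$ and $w=0$. Set $h_r=h_o=h_u=0$, $h_v=\delta$, and $h_t=-\Lambda$, and apply Lemma 4b) with $\Delta=\delta$. This point is feasible, and so

$$s_R\le\Lambda+(\Lambda+\delta)+\delta+P_H(\delta+\tau)\le2\Lambda+\kappa=2+O(\kappa).\tag{14}$$

In both cases, Theorem 1 gives $s_R\ge2s^\star/\beta-2\tau\ge2-O(\kappa)$, so $\bar\Gamma\le\epsilon s_R$ for small $\kappa$. By (12)–(14), the ratio $s^\star/s_R$ is at most $1+O(\kappa)$ for no-instances and at least $(1-O(\kappa))\beta/2$ for yes-instances. The bounds (13) and (14) also differ by a factor of at least $(1-O(\kappa))\beta/2$. Choosing $\kappa$ small in terms of $\epsilon$ proves both claims. ∎

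*Proof of Theorem 4b):* Take $\tau=1$ and $J:=(25P_H)^{\lceil1/\epsilon\rceil}$. Lower the injection at $u$ by one, and add a reference node $r$ supplying one unit. Join $r$ to $u$ by a unit pipe, and to $v$ by $J$ parallel pipes of coefficient $J^2$. If the latter carry $w$ in total, pipe $(r,u)$ carries $1-w$ and $\mathcal H$ has throughput $-w$.

Consider a no-instance. If $w\ge1/2$, some parallel pipe forces $h_r-h_v\ge1/4$. If $w<1/2$, then $h_r-h_u\ge1/4$, and $h_u\ge h_v$ by Lemma 4a). Either way, $s_R\ge J/4$.

For a yes-instance, take $w=0$ and $h_r=h_v=h_u+1$. Lemma 4b) gives $s_R\le1+2P_H\le3P_H$.

Since $P\le2J$, the two bounds differ by the factor $J/(12P_H)>2J^{1-\epsilon}\ge P^{1-\epsilon}$. ∎
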